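# Slight Homophily Can Destroy Social Learning: A Sharp Threshold for Complete Graphs and Weak Signals

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the learning rule of Jadbabaie *et al.* when trust depends on beliefs. Each of $n$ agents keeps a self-weight $a$ and divides the rest among her neighbors in proportion to a positive continuous function $\varphi$ of their belief distance from her. Signals are independent, correctly specified, and identify the true state.

Suppose that $\varphi$ has a negative slope at zero, however small. On every large connected regular graph of sufficiently high degree, we construct a three-state signal structure under which agents with a common prior drive their belief in the true state to zero, with probability exponentially close to one. For the complete graph, $\varphi(d)=e^{-\lambda d}$, and likelihood ratios within $1\pm\varepsilon$, we show that learning ceases to be guaranteed at
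$$\lambda=\big(1+O(\varepsilon+n^{-1/2})\big)(1+a)\sqrt{8/(an)}.$$
With only two states, agents on any connected regular graph learn almost surely for every positive continuous $\varphi$.

**Key Words:** Social learning, belief-dependent networks, homophily, phase transition.

## I. INTRODUCTION

People listen more closely to those who agree with them. A strong preference of this kind can split a society into groups that no longer communicate. This paper asks whether a slight preference, which never cuts a link, can do lasting damage.

In the model of Jadbabaie *et al.* [1], each agent averages her Bayesian posterior with the beliefs of her neighbors, and a fixed strongly connected network learns the truth. Liu and Wang [2] observed that trust changes as information arrives, and extended this result to time-varying doubly stochastic weights. They regarded double stochasticity as technical and conjectured that it could be dropped. For weights prescribed in advance, this follows from the work of Parasnis, Franceschetti and Touri [3], who also treat random networks that are independent of the signals.

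Nonlinear rules that aggregate each state separately were studied by Molavi, Tahbaz-Salehi and Jadbabaie [4], and recently in [5]. Such rules learn under a curvature bound and can mislearn without it. Linear averaging lies on the boundary of the permitted range. These results do not cover weights determined by the distance between whole belief vectors.

Such weights are standard in opinion dynamics, and the normalization we use is that of Hegselmann and Krause [6] and Motsch and Tadmor [7]. A bounded-confidence learning model, in which links can break, was explored in [8]. Homophily in a fixed network slows consensus [9], and harmful effects of homophilous exchange have been reported in other models [10]. Fragility of social learning under a different small perturbation, misperception of other agents, was established in [11].

We prove three results for connected regular graphs.

1. If the degree is large enough and trust falls with belief distance at any positive initial rate, a large society can lose the truth with overwhelming probability. Each of its members would have learned alone. Thus the conjecture of [2] does not extend to belief-dependent weights.
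2. The failure requires three states. With two, every positive continuous trust function leads to learning.
3. On the complete graph with weak signals, the tolerable amount of homophily is of order $n^{-1/2}$, and we find its leading constant. The learning guarantee is uniform over the number of states and over heterogeneous signal structures.

The mechanism is as follows. A signal that supports the truth may also shift its recipient between two false states. She then becomes an outlier and is discounted, together with her evidence for the truth. Unremarkable signals that weigh against the truth are passed on in full. Random fluctuations of the average belief counteract this bias, but their effect is only of order $1/n$.

We borrow invasion rates and average Lyapunov functions from population dynamics [12], [13]. The main new step is a second-order estimate of the invasion rate of the truth that is uniform in the number of agents and states.

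Section II describes the model, and Section III states the results. The proofs are in Section IV. Section V works through an example, and Section VI concludes.

## II. MODEL DESCRIPTION

### 2.1 Network structure

The agents $1,\dots,n$, with $n\ge2$, are the vertices of a connected undirected $D$-regular graph without loops. We write $j\sim i$ for neighbors. The complete graph has $D=n-1$.

### 2.2 States, beliefs and signals

The state set $\Theta$ is finite, and $\theta^*$ is the true state. At time $t$, agent $i$ holds a probability distribution $\mu_{i,t}$ on $\Theta$.

At each time $t\ge1$ she observes a signal $s_t^i$ from a finite set, drawn from $\ell_i(\cdot|\theta^*)$. She knows her likelihoods $\ell_i(\cdot|\theta)$. The *strength* of the signal structure is
$$\max_{i,s,\theta}\left|\frac{\ell_i(s|\theta)}{\ell_i(s|\theta^*)}-1\right|.$$

### 2.3 Belief updating rule

Fix $a\in(0,1)$. A *trust kernel* is a continuous function $\varphi:[0,1]\to(0,\infty)$ with $\varphi(0)=1$. Let $d$ denote total variation distance, and put $d_{ij}(t)=d(\mu_{i,t},\mu_{j,t})$. The agents use
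$$\mu_{i,t+1}(\theta)=a\,\mu_{i,t}(\theta)\frac{\ell_i(s^i_{t+1}|\theta)}{m_{i,t}(s^i_{t+1})}+(1-a)\sum_{j\sim i}w_{ij}(t)\mu_{j,t}(\theta),\tag{1}$$
where
$$m_{i,t}(s)=\sum_\theta\mu_{i,t}(\theta)\ell_i(s|\theta),\qquad w_{ij}(t)=\frac{\varphi(d_{ij}(t))}{\sum_{k\sim i}\varphi(d_{ik}(t))}.\tag{2}$$
We set $w_{ij}=0$ for non-neighbors. This is the rule of [2] with $a_{ii}(t)=a$ and $a_{ij}(t)=(1-a)w_{ij}(t)$.

### 2.4 Definitions of learning and loss

**Definition 1.** The agents *learn the truth* on a path if $\mu_{i,t}(\theta^*)\to1$ for all $i$. They *lose the truth* if $\mu_{i,t}(\theta^*)\to0$ for all $i$.

### 2.5 Learning with prescribed weights

**Theorem 1** [1]–[3]**.** Replace the weights in (1) by a deterministic sequence of row stochastic matrices. Suppose that the diagonal entries and all nonzero entries have a common positive lower bound, and that the union graph over every window of some fixed length is strongly connected. Under Assumptions 1–3 below, the agents learn the truth almost surely.

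The weights (2) satisfy these lower bound and connectivity conditions on every path. They are doubly stochastic whenever the agents agree.

## III. MAIN RESULTS

### 3.1 Assumptions

The following are assumed throughout.

**Assumption 1 (Signals):** All likelihoods are positive, and signals are independent across agents and times.

**Assumption 2 (Identifiability):** For each $\theta\ne\theta^*$, some agent has $\ell_i(\cdot|\theta)\ne\ell_i(\cdot|\theta^*)$.

**Assumption 3 (Prior):** Some agent has $\mu_{i,0}(\theta^*)>0$.

### 3.2 Main results

Define
$$\lambda_n=(1+a)\sqrt{\frac{8}{an}}.$$

**Theorem 2 (Loss of the truth).** There are constants $K$ and $D_0$, depending only on $a$, with the following property. Let $D\ge D_0$ and $|\Theta|=3$. Let all agents start from the same full-support prior $\mu_0$, and let $\varphi$ have right derivative $\varphi'(0)=-\lambda<0$.

1. If $\lambda\ge(1+KD^{-1/2})\lambda_n$, there are signal structures of arbitrarily small strength under which, with positive probability, the truth is lost exponentially fast.
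2. There are $\gamma_0>0$ and $n_0$, depending only on $a,\lambda,\mu_0$, such that for $n\ge n_0$ and $0<\zeta\le\gamma_0n$ the structure can be chosen to make this probability at least $1-e^{-\zeta}$. For complete graphs and a given $\zeta$, one structure serves all such $n$.

In both parts all agents have the same likelihoods, and each can distinguish $\theta^*$ from both false states. When the truth is lost, their one-step forecasts also fail to converge to the true signal distribution.

**Theorem 3 (Dichotomy and two states).** For every trust kernel and every connected regular graph, almost surely the agents either learn the truth or lose it. If $|\Theta|=2$, they learn it almost surely.

**Theorem 4 (Learning below the threshold).** There is a constant $K$, depending only on $a$, with the following property. Suppose that the graph is complete, the signal strength is at most $\varepsilon$, and $\varphi$ is $\lambda$-Lipschitz with
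$$0\le\lambda\le\big(1-K(\varepsilon+n^{-1/2})\big)\lambda_n.$$
Then the agents learn the truth almost surely, whatever the number of states.

The kernel $e^{-\lambda d}$ is $\lambda$-Lipschitz and has slope $-\lambda$ at zero, so Theorems 2 and 4 match.

**Corollary 1.** Take the complete graph with $n>D_0$ and $\varphi(d)=e^{-\lambda d}$. For $\varepsilon>0$, let $\lambda_c(n,\varepsilon)$ be the infimum of those $\lambda\ge0$ for which learning fails with positive probability for some state set, initial beliefs and signal structure of strength at most $\varepsilon$. Then
$$\lambda_c(n,\varepsilon)=\big(1+O(\varepsilon+n^{-1/2})\big)\lambda_n,$$
where the implied constant depends only on $a$.

## IV. THEORETICAL ANALYSIS

### 4.1 Relative coordinates

Write $\operatorname{av}_j$ for the average over all agents and $\operatorname{av}_{k\sim j}$ for the average over the neighbors of $j$. A prime on a dynamical variable denotes its next value, and $\mathcal F$ denotes the history up to the present. Put
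$$c(\theta)=\operatorname{av}_j\mu_j(\theta),\qquad r_j(\theta)=\frac{\mu_j(\theta)}{c(\theta)},\qquad R_j=r_j-1,\qquad W_j=\sum_iw_{ij}.$$
If $c(\theta)=0$ initially, we start with $r_j(\theta)=1$. For the next signal $s^j$, put
$$\xi_j(\theta)=\frac{\ell_j(s^j|\theta)}{\ell_j(s^j|\theta^*)}-1,\qquad v_j=\sum_\theta\mu_j(\theta)\xi_j(\theta),\qquad b_j(\theta)=\frac{\xi_j(\theta)-v_j}{1+v_j}.$$

Bayes' rule multiplies $\mu_j(\theta)$ by $1+b_j(\theta)$. For each state, (1) therefore becomes $c'=(1+Z)c$ and
$$(1+Z)R_j'=a(R_j+r_jb_j)+(1-a)\sum_kw_{jk}R_k-Z,\tag{3}$$
where
$$Z=\operatorname{av}_j\big[a\,r_jb_j+(1-a)(W_j-1)R_j\big].\tag{4}$$
We have $\operatorname{av}_jR_j=0$, and the term $-Z$ centers the right side of (3).

Given $\mathcal F$, the pairs $(\xi_j,v_j)$ are independent across agents and have mean zero. Hence
$$\mathbb E[b_j\mid\mathcal F]=-\mathbb E\Big[(\xi_j-v_j)\frac{v_j}{1+v_j}\,\Big|\,\mathcal F\Big].\tag{5}$$

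### 4.2 Proof of loss of the truth

Let $\Theta=\{\theta^*,\theta_+,\theta_-\}$. Each agent observes $s\in\{-1,0,1\}$, with
$$\ell(\pm1|\theta^*)=\frac p2,\qquad \ell(0|\theta^*)=1-p,\qquad \frac{\ell(s|\theta_\pm)}{\ell(s|\theta^*)}=1+\varepsilon\big(\pm s-\kappa(s^2-p)\big).\tag{6}$$
Here $0<\kappa\le1$, and $p,\varepsilon>0$ will be small. The strength is at most $2\varepsilon$. If the truth is lost, then $m_{i,t}(0)\to(1-p)(1+\varepsilon\kappa p)\ne1-p$, which proves the assertion about forecasts.

Let $A$ be the symmetric stochastic matrix with diagonal $a$ and entry $(1-a)/D$ on each edge. Define
$$\delta_k=\max_{j,l}\sum_i|(A^k)_{ji}-(A^k)_{li}|,\qquad M=\sum_{k\ge0}\delta_k<\infty.$$
If $f$ has zero average, then $\|A^kf\|_\infty\le\delta_k\|f\|_\infty$. On complete graphs with $n\ge1/a$ we have $\delta_k\le2a^k$, so $M$ is bounded independently of $n$.

For $y\in\mathbb R^\Theta$, put $|y|_c=\frac12\sum_\theta c(\theta)|y(\theta)|$, so that $d_{jk}=|R_j-R_k|_c$. For vectors $f_1,\dots,f_n\in\mathbb R^\Theta$, define
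$$\Psi_c(f)=(1-a)\operatorname{av}_j\Big[\big(\operatorname{av}_{k\sim j}|f_j-f_k|_c\big)\,\operatorname{av}_{k\sim j}(f_j-f_k)\Big].$$
For real $f_j$, let $\psi(f)$ be the same expression with the ordinary absolute value. With $\mathbf e_i$ the coordinate vectors, set
$$h=a^2\sum_{k\ge0}\sum_i\psi(A^k\mathbf e_i).$$
This number measures the total discount applied to an isolated signal.

**Lemma 1.** We have $h=a^2/(1+a)+O(D^{-1/2})$, with a constant depending only on $a$.

*Proof.* Let
$$\mathcal E(f)=\sum_j\operatorname{av}_{k\sim j}(f_j-f_k)^2=\frac{2}{1-a}f^{T}(I-A)f.$$
The Cauchy–Schwarz inequality gives
$$n|\psi(f+y)-\psi(f)|\le2\sqrt{\mathcal E(f)\mathcal E(y)}+\mathcal E(y).\tag{7}$$

Fix $i$ and let $f_0=(A-aI)\mathbf e_i$, so that $\|f_0\|_2^2=(1-a)^2/D$. Then
$$A^k\mathbf e_i=a^k\mathbf e_i+y_k,\qquad y_k=\sum_{l<k}a^lA^{k-1-l}f_0.$$
Every eigenvalue $x$ of $A$ lies in $[2a-1,1]$, and so satisfies $\sum_kx^{2k}(1-x)\le1/(2a)$. Thus $\sum_k\mathcal E(A^kf_0)=O(1/D)$. Minkowski's inequality then gives $\sum_k\mathcal E(y_k)=O(1/D)$.

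Direct calculation gives $\mathcal E(\mathbf e_i)=2$ and $n\psi(\mathbf e_i)=(1-a)(1-1/D)$. Summing (7) over $k$ yields
$$n\sum_k\psi(A^k\mathbf e_i)=\frac1{1+a}+O(D^{-1/2}).$$
Average this over $i$. ∎

Choose $D_0\ge1/a$ large enough that $h$ is within a factor of two of $a^2/(1+a)$, and put $\alpha=\lambda h$. Write $x=c(\theta^*)$, $c_\pm=c(\theta_\pm)$ and $z=c_+-c_-$. Define
$$u(s)=zs-(1-x)\kappa s^2,\qquad g_*(s)=-u(s),\qquad g_\pm(s)=\pm s-\kappa s^2-u(s),$$
and $J(s)=|g(s)|_c$. Note that $g(0)=0$ and $|g_\theta|\le2$. With $\mathbb E_\pm$ denoting the average over $s=\pm1$, set
$$H_\theta(c)=-\mathbb E_\pm\Big[(au+\alpha J)g_\theta+\frac{a^2}{2n}g_\theta^2\Big].$$

**Lemma 2.** Start from a common full-support prior, and let $\Delta_\theta=\log c_{t+T}(\theta)-\log c_t(\theta)$. For fixed $T$, as $\varepsilon\to0$,
$$\mathbb E[\Delta_\theta\mid\mathcal F_t]=\varepsilon^2\big(pT\,H_\theta(c_t)+O(p^2T+1)+o(1)\big),\tag{8}$$
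$$\mathbb E[\Delta_\theta^2\mid\mathcal F_t]\le\varepsilon^2\big(4pT/n+o(1)\big),\qquad|\Delta_\theta|=O(T\varepsilon).\tag{9}$$
The implied constants depend only on $a,\varphi$ and an upper bound for $M$. The rate in $o(1)$ depends only on these data and $T$.

*Proof.* Suppose that $\max|R|\le\varrho$, with $\varrho$ small. Then $w_{jk}=(1+O(\varrho))/D$ on edges. By (3), $R'=AR+f$, where $f$ has zero average and $\|f\|_\infty\le C(\varepsilon+\varrho^2)$. Since $R=0$ initially, induction with $\varrho=2CM\varepsilon$ shows that $R=O(\varepsilon)$ at all times, once $\varepsilon$ is small. Hence $Z=O(\varepsilon)$, which gives the last assertion in (9).

Call the start of the block time $0$, and evaluate $g,u$ and $\Psi$ at $c_0$. During the block $c=c_0+O(T\varepsilon)$, so
$$b_j=\varepsilon(g(s^j)-\mathbb Eg)+O(T\varepsilon^2),\qquad v_j=\varepsilon(u(s^j)-\mathbb Eu)+O(T\varepsilon^2).\tag{10}$$
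Iterating (3) gives, for $0\le t\le T$,
$$R_t=\varepsilon\Gamma_t+O(\varepsilon\delta_t+T\varepsilon^2),\qquad \Gamma_t=a\sum_{k\ge0}\sum_i\Big(A^k\mathbf e_i-\frac1n\mathbf 1\Big)g(s^i_{t-k}).\tag{11}$$
In $\Gamma_t$ we use fresh independent signals at times $\le0$. Their contribution is $O(\delta_t)$, and they make $\Gamma_t$ stationary given $\mathcal F_0$.

*The trust term.* The second part of (4) equals $(1-a)\operatorname{av}_j\sum_kw_{jk}(R_k-R_j)$. On edges,
$$Dw_{jk}=1-\lambda d_{jk}+\lambda\operatorname{av}_{l\sim j}d_{jl}+o(\varepsilon).$$
The first two terms are symmetric in $j,k$ and contribute zero. The trust term is therefore $-\lambda\Psi(R)+o(\varepsilon^2)$.

To evaluate $\mathbb E\Psi(\Gamma_t)$, note that the summand $(i,k)$ of (11), taken alone, contributes $a^2\psi(A^k\mathbf e_i)\,p\,\mathbb E_\pm[Jg]$. Put
$$\omega_{ik}(j)=\operatorname{av}_{l\sim j}|(A^k)_{ji}-(A^k)_{li}|,\qquad\text{so that}\qquad\sum_{i,k}\omega_{ik}(j)\le M.$$
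The second factor in $\Psi$ is linear and the first is a seminorm. Hence the error made by treating the summands separately is at most a constant times $\operatorname{av}_j\sum\omega_{ik}(j)\omega_{i'k'}(j)$, summed over distinct pairs $(i,k),(i',k')$ whose signals are both nonzero. Its expectation is $O(p^2)$. Thus
$$\mathbb E\Psi(\Gamma_t)=ph\,\mathbb E_\pm[Jg]+O(p^2).$$

*The remaining terms.* By (5) and (10), the first part of (4) has conditional mean
$$-a\varepsilon^2p\,\mathbb E_\pm[ug_\theta]+O(p^2\varepsilon^2+T\varepsilon^3).$$
In particular, $\mathbb E[Z|\mathcal F]=O(\varepsilon^2)$. By independence, the conditional variance of $Z(\theta)$ is
$$\frac{a^2\varepsilon^2}{n}\operatorname{Var}g_\theta+O(T\varepsilon^3),\qquad\text{where}\qquad\operatorname{Var}g_\theta=p\,\mathbb E_\pm g_\theta^2-p^2(\mathbb E_\pm g_\theta)^2\le4p.$$
Insert these estimates into $\log(1+Z)=Z-Z^2/2+O(\varepsilon^3)$ and sum over the block. Since $\sum_t\delta_t\le M$, this gives (8).

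Finally, $\Delta_\theta$ is the sum of the martingale differences $Z-\mathbb E[Z|\mathcal F]$, up to $O(T\varepsilon^2)$. This gives the first part of (9). ∎

**A Lyapunov function.** Put $B=\alpha\kappa/(4a)$ and
$$U=\log x-\big(\tfrac12+B\big)\log(c_+c_-)\ \ge\ \log\frac{2x}{1-x}.\tag{12}$$
Its drift coefficient in (8) is $H=H_*-(\frac12+B)(H_++H_-)$.

For $s=\pm1$ we have
$$g_*-\tfrac12(g_++g_-)=\kappa,\qquad g_++g_-=-2(zs+x\kappa).$$
Averaging the inequality $J\ge\frac s2(c_+g_+-c_-g_-)$ gives $\mathbb E_\pm J\ge\frac12(1-x-z^2)$. Also,
$$|J(1)-J(-1)|\le|g(1)+g(-1)|_c=2x(1-x)\kappa,$$
so $|\mathbb E_\pm[sJ]|\le x\kappa$. Consequently,
$$H_*-\tfrac12(H_++H_-)\le a\kappa^2+\frac{a^2(1+\kappa^2)}{2n}-\frac{\alpha\kappa}2(1-x-z^2),$$
$$-(H_++H_-)\le-2az^2+2a\kappa^2x+2\alpha\kappa x+\frac{2a^2}n.$$
The choice of $B$ cancels the terms in $z^2$, leaving
$$H\le a\kappa^2+\frac{a^2(1+\kappa^2)}{2n}-\frac{\alpha\kappa}2\Big[1-\frac an-x\Big(1+\kappa^2+\frac{\alpha\kappa}a\Big)\Big].\tag{13}$$

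Suppose that $H\le-\gamma<0$ on $\{U\le U_0+1\}$, and that the agents start in agreement with $U\le U_0$. Let
$$0<\zeta\le\frac{\gamma n}{64(1+B)^2}.$$
Choose $p$ small, then $T$ large, and then $\varepsilon$ small. By Lemma 2, the increment $\Delta$ of $U$ over a block starting in this region satisfies $\zeta|\Delta|\le1$ and
$$\mathbb E[\Delta|\mathcal F]\le-\tfrac12\gamma pT\varepsilon^2,\qquad \zeta\,\mathbb E[\Delta^2|\mathcal F]\le\tfrac38\gamma pT\varepsilon^2.$$
Since $e^y\le1+y+y^2$ for $|y|\le1$, we obtain
$$\mathbb E[e^{\zeta\Delta}|\mathcal F]\le q_0:=1-\zeta\gamma pT\varepsilon^2/8<1.$$

Thus $q_0^{-k}e^{\zeta U(c_{kT})}$, stopped when $U(c_{kT})>U_0+1$, is a nonnegative supermartingale. It is stopped with probability at most $e^{-\zeta}$, and it is almost surely bounded. If it is never stopped, $U$ tends to $-\infty$ at least linearly. By (12), the truth is then lost exponentially fast.

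*Part 1.* Take $\kappa=\sqrt{a/(2n)}$. By Lemma 1, the right side of (13) at $x=0$ is
$$\frac{a^2}n\Big[1+\frac a{4n}-\frac\lambda{\lambda_n}\big(1+O(D^{-1/2})\big)\Big].$$
This is negative if $K$ and $D_0$ are large. By (12) and (13), the drift condition holds for a sufficiently negative $U_0$.

As long as every agent receives the signal $0$, the agents remain in agreement, $c_+/c_-$ stays fixed, and $x$ decreases to zero. A finite run of such signals therefore reaches $U\le U_0$, and this run has positive probability.

*Part 2.* For small $\kappa$ we have $B\le1$. Then $U_0=U(\mu_0)$ is bounded above in terms of $\mu_0$ alone. By (12), $x\le x_1<1$ on $\{U\le U_0+1\}$, where $x_1$ depends only on $\mu_0$.

Choose $\kappa$ small and then $n_0$ large, in terms of $a,\lambda,\mu_0$. Inequality (13) gives $H\le-\gamma$ on this region for all $n\ge n_0$, with $\gamma>0$ depending only on the same data. Take $\gamma_0=\gamma/256$.

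Given $\zeta$, the choices of $p,T,\varepsilon$ depend on the graph only through a bound on $M$. On complete graphs they are therefore independent of $n$. This proves Theorem 2. ∎

### 4.3 Proof of the dichotomy and of learning with two states

Equations (3) and (4) remain meaningful when some $c(\theta)$ vanish. They define a Markov chain on the compact set of pairs $(c,r)$ in which $c$ is a probability vector, $r\ge0$, $\operatorname{av}_jr_j(\theta)=1$ and $\sum_\theta c(\theta)r_j(\theta)=1$.

Each signal vector acts continuously, and $1+Z$ lies between two positive constants. Moreover, $r_j'$ is at least a positive constant times $r_j+\sum_{k\sim j}r_k$. After $n$ steps the chain therefore lies in a compact forward invariant set $\mathcal K$ on which all $r_j(\theta)$ have a positive lower bound. We work on $\mathcal K$.

*The truth is locally attracting.* If $c(\theta^*)=1$, then $W_j=1$ and $v_j=0$. For a false state, $Z(\theta)=a\operatorname{av}_jr_j(\theta)\xi_j(\theta)$ then has mean zero, and it is not constant by Assumptions 1 and 2. Thus $\mathbb E\sqrt{1+Z(\theta)}<1$.

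Put $V=\sum_{\theta\ne\theta^*}\sqrt{c(\theta)}$. By compactness, there are $\delta,\gamma>0$ such that $\mathbb E[V'|\mathcal F]\le(1-\gamma)V$ whenever $V<\delta$. Starting from $V<\delta/2$, the agents therefore learn with probability at least $1/2$.

*This neighborhood is accessible.* Start with $c(\theta^*)>0$, and consider the closure of the set of reachable belief profiles. It is compact and invariant under every signal vector. Let $x^\circ>0$ be the maximum of $\min_j\mu_j(\theta^*)$ on this set.

Each agent always has a signal with $\ell_j(s|\theta^*)\ge m_j(s)$, and the inequality can be made strict unless $m_j=\ell_j(\cdot|\theta^*)$. Apply such signals repeatedly from a maximizer. No belief in $\theta^*$ falls below $x^\circ$, and any excess over $x^\circ$ spreads through the connected graph. Hence every maximizer satisfies
$$\mu_j(\theta^*)=x^\circ,\qquad m_j=\ell_j(\cdot|\theta^*)\qquad\text{for all }j.$$
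All successors of a maximizer are then maximizers. We may therefore choose one at which all beliefs have the same support.

As in [1], we now look beyond the one-step forecast. The next forecast of agent $j$ does not depend on her signal $s$, so neither does
$$\frac1{m_j(s)}\sum_\theta\mu_j(\theta)\ell_j(s|\theta)\ell_j(\tilde s|\theta).$$
Averaging over $s$ with weights $m_j(s)$ shows that this expression equals $m_j(\tilde s)$. Taking $\tilde s=s$, we see that $\ell_j(s|\theta)$ has zero variance under $\mu_j$. Every state in the common support is thus indistinguishable from $\theta^*$ for every agent. Assumption 2 gives $x^\circ=1$.

By continuity and compactness, the probability of learning has a positive lower bound on each set $\{c(\theta^*)\ge\delta'\}$ with $\delta'>0$. Lévy's zero-one law now gives learning almost surely on $\{\limsup_tc_t(\theta^*)>0\}$. This is the dichotomy.

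For an invariant probability measure $\nu$, define the invasion rates $\Lambda_\theta(\nu)=\mathbb E_\nu\log(1+Z(\theta))$, as in [13]. A subscript $*$ refers to $\theta^*$.

**Lemma 3.** If $\Lambda_*(\nu)>0$ for every ergodic $\nu$ supported on $\{c(\theta^*)=0\}$, then the agents learn almost surely.

*Proof.* Apply the martingale strong law to a countable dense set of continuous functions on $\mathcal K$, and to $\log(1+Z_*)$. Almost surely, every limit $\nu$ of the empirical measures is invariant, and $t^{-1}\log c_t(\theta^*)\to\Lambda_*(\nu)$ along the corresponding subsequence.

If the truth is lost, then $\nu$ is supported on $\{c(\theta^*)=0\}$. Ergodic decomposition gives $\Lambda_*(\nu)>0$, which contradicts $c_t(\theta^*)\le1$. The dichotomy completes the proof. ∎

Now let $\Theta=\{\theta^*,\theta\}$. When $c(\theta^*)=0$, every agent is certain of $\theta$, so $W_j=1$. Put $L_j=\ell_j(s^j|\theta^*)/\ell_j(s^j|\theta)$. By concavity,
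$$\log(1+Z_*)=\log\operatorname{av}_j\big[r_j(\theta^*)(1-a+aL_j)\big]\ge a\operatorname{av}_j\big[r_j(\theta^*)\log L_j\big].$$
Each $\mathbb E\log L_j$ is a relative entropy, and at least one is positive. Lemma 3 completes the proof of Theorem 3. ∎

### 4.4 Proof of learning below the threshold

Put $\eta=\varepsilon+n^{-1/2}$. The hypothesis forces $\eta\le1/K$, so we may take $\eta$ as small as needed. Also, $\lambda=O(n^{-1/2})$. In this subsection all implied constants depend only on $a$.

Fix an ergodic measure supported on $\{c(\theta^*)=0\}$, and suppose that $\Lambda_*\le0$. By Lemma 3, it suffices to reach a contradiction.

Run the chain in stationarity, with time indexed by $\mathbb Z$, and put $\beta=\mathbb Ec$. If $\beta(\theta)>0$, then $c(\theta)>0$ almost surely by ergodicity. In that case $t^{-1}\log c_t(\theta)$ tends to $\Lambda_\theta$ almost surely and to zero in probability. Hence
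$$\sum_\theta\beta(\theta)\Lambda_\theta=0.\tag{14}$$

For random arrays indexed by agents, write $\langle f,g\rangle=\mathbb E\operatorname{av}_jf_jg_j$, with norm $\|f\|$. For arrays indexed also by states, write
$$\|f\|_\omega^2=\mathbb E\operatorname{av}_j\sum_\theta\omega(\theta)f_j(\theta)^2,$$
where $\omega$ is $c$, $\beta$, or the point mass at $\theta^*$. Set
$$\sigma=\|\xi\|_\beta=\|\xi\|_c,\qquad\tau=\frac\sigma{\sqrt n},\qquad a_1=\frac a{\sqrt{1-a^2}}.$$
Assumption 2 gives $\sigma>0$.

We use two elementary facts. First, $w_{jk}=(1+O(\lambda))/(n-1)$ for $k\ne j$. Thus, if $f$ has zero average,
$$\Big|\sum_kw_{jk}f_k\Big|\le\frac{|f_j|}{n-1}+O(n^{-1/2})\operatorname{av}_k|f_k|.\tag{15}$$
Second, for nonnegative numbers,
$$y\le a\sqrt{x^2+y^2}+\delta\quad\Longrightarrow\quad y\le a_1x+\frac\delta{1-a}.\tag{16}$$
Indeed, $y-a\sqrt{x^2+y^2}$ vanishes at $y=a_1x$ and has slope at least $1-a$ in $y$.

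**Step 1: Disagreement.** We have $b_j=O(\varepsilon)$, $W_j-1=O(\lambda)$ and $\operatorname{av}_j|R_j|\le2$. Hence $Z=O(\eta)$, and also $|Z|\le O(\varepsilon)+O(\eta)\max_j|R_j|$. By (3) and (15),
$$\max_j|R_j'|\le(a+O(\eta))\max_j|R_j|+O(\varepsilon).$$
Since $R$ is bounded and stationary, $R=O(\varepsilon)$ almost surely. It follows that $Z=O(\varepsilon)$.

Now $r_jb_j=(1+O(\varepsilon))(\xi_j-v_j)$, the array $\xi-v$ is orthogonal to $R$, and $c'=(1+O(\varepsilon))c$. Centering does not increase a mean square. Thus (3), (15) and stationarity give
$$\|R\|_\omega\le a\big(\|R\|_\omega^2+\|\xi-v\|_\omega^2\big)^{1/2}+O(\eta)\big(\|R\|_\omega+\|\xi-v\|_\omega\big).$$
By (16),
$$\|R\|_\omega\le(1+O(\eta))\,a_1\|\xi-v\|_\omega.$$
The number $v_j$ is the mean of $\xi_j$ under $\mu_j=(1+O(\varepsilon))c$. Hence $\|v\|$ and $\|\xi-v\|_c$ are both at most $(1+O(\varepsilon))\sigma$. Therefore
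$$\|R\|_c\le(1+O(\eta))a_1\sigma,\qquad\|R\|_\beta=O(\sigma),\qquad\|R_*\|=O(\|v\|).\tag{17}$$

**Step 2: Departure from double stochasticity.** Let $e_j=d(\mu_j,c)$. By Cauchy–Schwarz, $\|e\|\le\frac12\|R\|_c$.

Put $\varphi_{ij}=\varphi(d_{ij})$, and let $\bar\varphi_i$ be its average over $j\ne i$. Then
$$W_j-1=\frac1{n-1}\sum_{i\ne j}\frac{\varphi_{ij}-\bar\varphi_i}{\bar\varphi_i}.$$
Since $|\varphi_{ij}-\varphi_{ik}|\le\lambda(e_j+e_k)$, replacing the denominators by one costs $O(\lambda^2)(e_j+\operatorname{av}_ke_k)$. What remains is exactly
$$\Big(\frac n{n-1}\Big)^2\big(f(\mu_j)-\operatorname{av}_kf(\mu_k)\big),\qquad f(\mu)=\operatorname{av}_i\varphi(d(\mu_i,\mu)).$$
The function $f$ is $\lambda$-Lipschitz. The variance of $f(\mu_j)$ over $j$ is therefore at most $\operatorname{av}_j(f(\mu_j)-f(c))^2\le\lambda^2\operatorname{av}_je_j^2$. With (17), this gives
$$\|W-1\|\le(1+O(\eta))\frac{\lambda a_1\sigma}2=O(\tau).\tag{18}$$

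**Step 3: Forecast errors.** By independence, the conditional variance of $Z(\theta)$ is
$$(1+O(\varepsilon))\frac{a^2}n\operatorname{av}_j\mathbb E\big[(\xi_j(\theta)-v_j)^2\mid\mathcal F\big].$$
By (4) and (5), its conditional mean is bounded in absolute value by $O(\varepsilon)\operatorname{av}_j\big(\mathbb E[\,|v_j|\mid\mathcal F]+|W_j-1|\big)$. Hence
$$\|Z\|_\omega^2=(1+O(\varepsilon))\frac{a^2}n\|\xi-v\|_\omega^2+O(\varepsilon^2)(\|v\|^2+\tau^2).\tag{19}$$

At the true state, $\xi=0$. Using $\log(1+Z_*)\ge Z_*-Z_*^2$ together with (4), (5) and (17)–(19), we find
$$0\ge\Lambda_*\ge(a-O(\eta))\|v\|^2-O(\tau\|v\|)-O(\eta^2\tau^2).$$
Thus $\|v\|=O(\tau)$. Substituting this into (19) gives
$$\mathbb EZ_*^2=O(\eta^2\tau^2),\qquad\|Z\|_\omega^2=(1+O(\eta))a^2\tau^2\quad(\omega=c,\beta).\tag{20}$$

**Step 4: Comparison with the mixture $\beta$.** Define
$$X_j=\sum_\theta\beta(\theta)r_j(\theta)\xi_j(\theta),\qquad Y_j=\sum_\theta\beta(\theta)R_j(\theta)-R_j(\theta^*),$$
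and put
$$\chi=\|X\|,\qquad Q=a\chi^2+\tfrac12a^2\tau^2>0.$$
Equations (4) and (5) give the identity
$$\mathbb EZ_*-\sum_\theta\beta(\theta)\mathbb EZ(\theta)=a\Big\langle\frac v{1+v},X-vY\Big\rangle-(1-a)\langle W-1,Y\rangle.$$
Subtract (14) from $\Lambda_*$ and use $\log(1+Z)=Z-(\frac12+O(\varepsilon))Z^2$. Since $v$ and $Y$ are $O(\varepsilon)$ pointwise, (20) yields
$$\Lambda_*\ge a\langle v,X\rangle+\tfrac12a^2\tau^2-(1-a)\|W-1\|\,\|Y\|-O(\eta)Q.\tag{21}$$

To bound $Y$, average (3) with weights $\beta$ and subtract the equation for $\theta^*$. Up to a term common to all agents,
$$Y_j'=a\Big(Y_j+\frac{X_j-v_jY_j}{1+v_j}\Big)+(1-a)\sum_kw_{jk}Y_k-\sum_\theta\beta(\theta)Z(\theta)R_j'(\theta)+Z_*R_j'(\theta^*).$$
Both $Y$ and $Y'$ have zero average, and $X$ has conditional mean zero. The last two terms have norm $O(\varepsilon\tau)$ by (20). Hence
$$\|Y\|\le a\sqrt{\|Y\|^2+\chi^2}+O(\eta)(\|Y\|+\chi+\tau),$$
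and (16) gives
$$\|Y\|\le a_1\chi+O(\eta)(\chi+\tau).\tag{22}$$

**Step 5: Decoupling.** We claim that
$$\langle v,X\rangle=\chi^2+O(\varepsilon)Q.\tag{23}$$
Observe that $v_j=\sum_\theta c(\theta)r_j(\theta)\xi_j(\theta)$ is $X_j$ with $c$ in place of its mean $\beta$. We will approximate $r_j$ by a function of agent $j$'s own signals, and then use the slow movement of $c$.

Let $\rho_j(\theta)$ be the bounded stationary solution of
$$\rho_j'=a(1+\xi_j)\rho_j+1-a.$$
It exists because $a(1+\varepsilon)\le q:=(1+a)/2<1$. By (3),
$$|r_j'-\rho_j'|\le a(1+\varepsilon)|r_j-\rho_j|+O\Big(|v_j|+|Z|+\Big|\sum_kw_{jk}R_k\Big|\Big).$$
For $\omega=c,\beta$, the last term has norm $O(\tau)$ by (15), (17) and Step 3. Stationarity gives $\|r-\rho\|_\omega=O(\tau)$.

Define $\tilde v$ and $\tilde X$ by replacing $r$ with $\rho$ in $v$ and $X$. Then $\|v-\tilde v\|+\|X-\tilde X\|=O(\varepsilon\tau)$. To prove (23), it therefore suffices to show that
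$$|\langle\tilde v-\tilde X,\tilde X\rangle|=O(\varepsilon\tau\|\tilde X\|).\tag{24}$$

Fix an agent and suppress her index. Call the present time $0$, and let $\xi_t$ correspond to her signal at time $t$. Let $\rho^{[k]}$ be the value at time $0$ of the recursion started from $1$ at time $-k$. Then $\rho^{[0]}=1$, and
$$\rho^{[k]}-\rho^{[k-1]}=a^k\xi_{1-k}\prod_{t=2-k}^0(1+\xi_t)=O(\varepsilon q^k).$$
In particular, $\rho^{[k]}\to\rho$ uniformly.

Put $X^{[k]}=\sum_\theta\beta(\theta)\rho^{[k]}(\theta)\xi_1(\theta)$. This is a martingale in $k$ with limit $\tilde X$. Writing $G_{\theta\vartheta}=\mathbb E\,\xi_1(\theta)\xi_1(\vartheta)$, independence gives
$$\mathbb E(X^{[k]}-X^{[k-1]})^2=a^{2k}\sum_{\theta,\vartheta}\beta(\theta)\beta(\vartheta)G_{\theta\vartheta}^2(1+G_{\theta\vartheta})^{k-1}\le q^{2(k-1)}\,\mathbb E\tilde X^2.\tag{25}$$
For the inequality, compare each nonnegative term with its value at $k=1$, and use $\mathbb E(X^{[1]}-X^{[0]})^2\le\mathbb E\tilde X^2$.

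Now set $F^{[k]}(\theta)=\rho^{[k]}(\theta)\xi_1(\theta)X^{[k]}$. By (25),
$$\Big\|\max_\theta|F^{[k]}(\theta)-F^{[k-1]}(\theta)|\Big\|_{L^2}=O(\varepsilon q^k)\|\tilde X\|_{L^2}.$$
Both $F^{[k]}$ and $F^{[k-1]}$ are independent of $c_{-k}$, which has mean $\beta$. Likewise, $F^{[0]}$ is independent of $c_0$. Telescoping gives
$$\mathbb E[(\tilde v-\tilde X)\tilde X]=\sum_{k\ge1}\mathbb E\sum_\theta\big(c_0(\theta)-c_{-k}(\theta)\big)\big(F^{[k]}(\theta)-F^{[k-1]}(\theta)\big).$$
The $L^2$ norm of $\sum_\theta|c_0(\theta)-c_{-k}(\theta)|$ is at most $k\|Z\|_c=O(k\tau)$. Since $\sum_kkq^k<\infty$, the series is $O(\varepsilon\tau)\|\tilde X\|_{L^2}$. Averaging over agents proves (24), and hence (23).

**Step 6: Conclusion.** Insert (18), (22) and (23) into (21). Since $(1-a)a_1^2=a^2/(1+a)$, we obtain
$$\Lambda_*\ge Q-\frac{a^2\lambda\sqrt n}{2(1+a)}\chi\tau-O(\eta)Q=Q-\frac\lambda{\lambda_n}\sqrt{2a^3}\,\chi\tau-O(\eta)Q.$$
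The arithmetic-geometric mean inequality gives $Q\ge\sqrt{2a^3}\,\chi\tau$. Therefore
$$\Lambda_*\ge\Big(1-\frac\lambda{\lambda_n}-O(\eta)\Big)Q>0$$
when $K$ is large. This contradiction proves Theorem 4. ∎

## V. AN EXAMPLE

Take the complete graph with $a=1/2$ and $\varphi(d)=e^{-\lambda d}$, so that $\lambda_n=6/\sqrt n$. Use the signals (6) with small $\kappa$. Suppose that the truth has little weight and the two false states are equally believed.

By Lemma 2, the mean change per step of $\log(x/\sqrt{c_+c_-})$ is, to leading order,
$$p\varepsilon^2\Big(\frac{\kappa^2}2-\frac{\lambda\kappa}{12}+\frac1{8n}\Big).$$
The first term is the Bayesian advantage of the truth over an equal mixture of the false states. The second is the loss from discounting the agents who have just received evidence for the truth. The third comes from fluctuations between the false states.

The loss is linear in $\kappa$, while the Bayesian advantage is quadratic. For small $\kappa$, only the fluctuation term protects the truth, and that term vanishes as the society grows. The displayed expression is negative for some $\kappa$ exactly when $\lambda>6/\sqrt n$. Theorem 4 shows that no other weak signal structure lowers this threshold to leading order.

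## VI. CONCLUSIONS

Connectivity and a positive weight threshold guarantee learning when trust is prescribed in advance. They do not suffice when trust responds to agreement. On large connected regular graphs of high degree, any negative initial slope of the trust kernel can destroy the belief in the true state. Three states suffice for this, and two do not. On the complete graph with weak signals, the critical slope is $(1+a)\sqrt{8/(an)}$ to leading order.

The threshold is a worst case over signal structures, so a particular structure may tolerate much more homophily. The matching learning guarantee is proved only for complete graphs and small signal strength. Its counterparts for strong signals and for sparse or irregular graphs remain open.
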